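# Group-regularized ridge regression with exponentially many groups, via a convexified marginal likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side-information often sorts the features of a regression into far more groups than there are observations. We ask when one ridge penalty per group can still be learned, and whether this requires non-convex optimization. We work under Gaussian random effects, with a known lower bound on the noise variance and a known upper bound on the total variance. Adding an explicit matrix-logarithm term to the negative marginal log-likelihood makes it convex in all variance components and keeps its score unbiased. With $n$ observations, bounded features and $K$ groups, a randomized and clipped version of the resulting ridge predictor exceeds the oracle Bayes risk by $O(\delta\log(e/\delta))$, where $\delta=\sqrt{\log(nK)/m}\le 1$ and $m\le n$ bounds from below the effective size of the groups that carry signal. No sparsity is assumed, and the dependence between groups is arbitrary. For independent Gaussian features in $K\ge n^2$ groups of size $m\le n$, we prove a lower bound of order $\min(\delta,1)$. In that setting the oracle risk is uniformly attainable if and only if $m/\log K\to\infty$. The Group Lasso can fail to attain it even when only one group is active.

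## 1 Introduction

Annotations such as pathways, genomic windows and tissues divide a set of features into groups. A natural way to use them is to give each group its own ridge penalty. For disjoint groups $\mathcal G_1,\dots,\mathcal G_K$ of sizes $p_g$, one fits

$$
\widehat w(\lambda)\in\operatorname*{argmin}_w\Big\{\frac1{2n}\sum_{i=1}^n(Y_i-x_i^\top w)^2+\sum_{g=1}^K\frac{\lambda_g}2\|w_{\mathcal G_g}\|^2\Big\}.\tag{1}
$$

The usual benchmark is the random effects model, in which, independently,

$$
w_j\sim\mathcal N(0,\alpha_g^2/p_g)\ \ (j\in\mathcal G_g),\qquad x_i\sim\mathbb P^X,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2),\tag{2}
$$

and $Y_i=x_i^\top w+\varepsilon_i$. An oracle who knows the variances takes $\lambda_g=p_g\sigma^2/(n\alpha_g^2)$ and obtains the posterior mean $\mu$ of a test response. The *regret* of a prediction $\widehat y$ is

$$
\operatorname{Reg}(\widehat y)=\mathbb E(Y_{\rm test}-\widehat y)^2-\mathbb E(Y_{\rm test}-\mu)^2=\mathbb E(\widehat y-\mu)^2 .
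$$

In high dimensions the oracle cannot estimate $w$ consistently, and side-information improves the risk by a constant factor. A guarantee that is accurate only up to constants therefore says little. We want the regret to vanish.

Ignatiadis and Lolas (2020) achieve this with $\sigma$-Ridge, which combines moment equations with one-dimensional cross-validation. Their theory requires fixed $K$, group sizes proportional to $n$, and features that are a well-conditioned linear image of independent variables. Their paper raises two further questions. It avoids the marginal likelihood partly because that criterion is not convex. Is this obstacle inherent? It also observes that the estimated penalties become unstable for large $K$, and suggests that the Group Lasso may be the better tool for many sparse groups. How many groups can be used?

We address both questions with **CML-Ridge**, for convexified marginal likelihood. Under (2), with known bounds on the variances, it has the following properties.

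1. **Convex.** The noise level and all $K$ penalties come from one convex program, solvable in time polynomial in $n$ and $K$.
2. **Oracle risk with exponentially many groups.** For bounded features, the regret of a randomized and clipped version vanishes once the groups that carry signal have effective size $m\gg\log(nK)$, with $m\le n$ (Theorem 2 and Corollary 1). Groups may overlap or be collinear, and all of them may be active.
3. **A sharp threshold.** For independent Gaussian features in $K\ge n^2$ groups of size $m\le n$, no method has uniformly vanishing regret unless $m\gg\log K$. Our rate is minimax there up to a factor $\log(e/\delta)$ (Theorem 3).
4. **A guarantee on every design.** For in-sample prediction with known noise level and any fixed bounded design, its regret is at most a fixed power of the minimax regret for that design, up to a logarithmic factor and a term of order $n^{-1/2}$ (Theorem 4).

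### 1.1 How does CML-Ridge regression work?

Given the features, the responses are Gaussian with a covariance $V$ that is linear in the unknown variances. Suppose we added independent noise of variance $r$ to the response vector $y$. Averaged over that noise, the deviance would be

$$
\ell_r(V)=y^\top(V+rI)^{-1}y+r\operatorname{Tr}(V+rI)^{-1}+\log\det(V+rI).
$$

Each $\ell_r$ has an unbiased score, and none is convex. Their integral over $r\ge1$ is convex, with enough curvature to absorb a fixed multiple of the true deviance $\ell_0$. Thus $\sigma$-Ridge selects a noise level, whereas our criterion integrates over noise levels.

Convexity also drives the statistical analysis. It reduces everything to the score at the true parameter, a vector of $K+1$ centered quadratic forms. The form for group $g$ is controlled by the Gram matrix of that group alone. This is why the dependence between groups plays no role and $K$ enters only through its logarithm.

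### 1.2 Related work

Empirical Bayes group ridge regression was proposed by van de Wiel et al. (2016) and extended to many overlapping groups by van Nee et al. (2021). The closest theory is that of Ignatiadis and Lolas (2020), which builds on Dobriban and Wager (2018). It allows non-Gaussian effects and gives almost sure limits, so our results do not contain it. Oracle inequalities for tuning many penalties by validation (Feng and Simon, 2019) have a cost that grows linearly with the number of penalties. Results for the Group Lasso and sparse multiple kernel learning (Yuan and Lin, 2006; Koltchinskii and Yuan, 2010; Lounici et al., 2011) permit very large $K$, but assume sparsity and give rates up to constants.

The contrast between convex group penalties and the non-convex marginal likelihood is studied by Wipf and Nagarajan (2007), Tomioka and Suzuki (2010) and Aravkin et al. (2013). Donoho et al. (2013) show that James–Stein shrinkage improves on block soft thresholding for large blocks and independent Gaussian designs. For linear covariance models with many replicates, Zwiernik et al. (2017) show that the likelihood behaves like a convex problem. Here there is one replicate.

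Our convexifying term is a shifted von Neumann divergence. Its scalar version, the Poisson deviance, is well known to be convex in the mean; see Févotte and Idier (2011). Zwiernik (2023) fits covariance matrices with this divergence in models that are linear in $\log V$. Our model is linear in $V$.

We borrow three proof devices. The basic inequality is of the kind used in convex aggregation (Juditsky and Nemirovski, 2000). The randomization is a form of data fission (Leiner et al., 2025). Giving the test point a provisional response goes back at least to Forster and Warmuth (2002).

### 1.3 Outline

Section 2 defines the method. Section 3 analyzes it on a fixed design. Section 4 treats out-of-sample prediction, lower bounds and the Group Lasso. Section 5 discusses limitations. The appendices contain the remaining proofs.

## 2 The proposed method: CML-Ridge regression

### 2.1 Setting

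Model (2) depends on the groups only through the kernels $k_g(x,x')=x_{\mathcal G_g}^\top x'_{\mathcal G_g}/p_g$. We allow arbitrary positive semidefinite kernels, which covers overlapping groups and nonlinear features. Put $\theta_0=\sigma^2-1$ and $\theta_g=\alpha_g^2$.

- **(A1)** $Y_i=f(x_i)+\varepsilon_i$, where $f$ is a centered Gaussian process with covariance $\sum_{g\ge1}\theta_gk_g$ and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. The process, the errors and the design are independent.
- **(A2)** $\theta$ lies in $\Theta=\{t\in[0,\infty)^{K+1}:\sum_gt_g\le\kappa\}$ for a known $\kappa\ge1$.
- **(A3)** $k_g(x,x)\le b$ at all design points and for all $g$, where $b\ge1$.

In (A2), the response is measured in units of a known lower bound on $\sigma$. Throughout, $C$ denotes constants that depend only on $(\kappa,b)$, and $\|\cdot\|$ is the Euclidean or operator norm.

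For $N\ge2$ design points, let $G_g$ be the Gram matrix of $k_g$ and let $G_0=I$. Set

$$
V(t)=I+\sum_{g=0}^Kt_gG_g,\qquad P(t)=V(t)^{-1},\qquad L=\log\{N(K+1)\}.
$$

Given the design, $Y\sim\mathcal N(0,V(\theta))$.

### 2.2 A convex criterion for variance components

For a vector $y$ and a symmetric matrix $W\succeq I$, define

$$
\Phi_y(W)=\tfrac18\big\{y^\top W^{-1}y+\log\det W\big\}+\operatorname{Tr}W-\log\det(I+W)-y^\top\log(I+W)\,y ,\tag{3}
$$

where $\log(I+W)$ is the matrix logarithm. Up to a term free of $W$, this equals $\ell_0(W)/8+\int_1^\infty\{\ell_r(W)-\ell_r(I)\}\,dr$. We write $D\Phi_y(W)[H]$ for the derivative in direction $H$.

**Proposition 1 (Convexity).** *For every $y$, the function $\Phi_y$ is convex on $\{W\succeq I\}$. For $W,W'\succeq I$ and $\Delta=W'^{-1}-W^{-1}$,*

$$
\Phi_y(W')-\Phi_y(W)-D\Phi_y(W)[W'-W]\ \ge\ \tfrac18\|\Delta y\|^2+\tfrac1{16}\|\Delta\|_F^2 .
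$$

No upper bound on $W$ or $W'$ is needed. The right side measures the error in the precision matrix, which is what prediction depends on.

### 2.3 Estimating the penalties

The analyst may leave some directions, such as strong common factors, unpenalized. Let $\Pi=BB^\top$ be an orthogonal projection on $\mathbb R^N$ of rank $N-d$, where $B^\top B=I$. It may depend on the design but not on the responses. The default is $\Pi=I$. Put

$$
H_g=B^\top G_gB,\qquad P_\Pi(t)=B\{B^\top V(t)B\}^{-1}B^\top,\qquad \nu_g=2\sqrt{L\|H_g\|\operatorname{Tr}H_g}+2L\|H_g\| ,
$$

with $P_\Pi=0$ if $\Pi=0$. For a parameter $\rho\ge1$ and a response vector $u\in\mathbb R^N$, the estimator is

$$
\widehat\theta_\rho(u)\in\operatorname*{argmin}_{t\in\Theta}\Big\{\Phi_{B^\top u/\sqrt\rho}\Big(I+\frac1\rho\sum_gt_gH_g\Big)+\frac1\rho\sum_g\nu_gt_g\Big\}.\tag{4}
$$

The basic estimator is $\widehat\theta_1(Y)$. Larger values of $\rho$ are meant for responses to which noise of variance $\rho-1$ has been added.

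All results hold for any measurable rule that solves (4) to additive accuracy $1/\rho$. They also hold if $\Theta$ is replaced by a closed convex subset containing $\theta$, for example by fixing $t_0$ when $\sigma$ is known. The Frank–Wolfe algorithm reaches this accuracy in at most $C\rho N^2(N+\|u\|^2)$ iterations (Appendix A). Each iteration needs one eigendecomposition and $K+1$ matrix inner products.

### 2.4 Predicting at a new point

Given $n$ training pairs and a test point, set $N=n+1$ and proceed as follows.

1. Insert the test point among the training points at a uniformly random position $i$. Form the Gram matrices and $\Pi$ from all $N$ points.
2. For $j\ne i$, put $u_j=Y_j+\sqrt{\rho-1}\,\xi_j$ with independent standard normal $\xi_j$. Draw $u_i$ uniformly from $[-\sqrt\rho,\sqrt\rho]$.
3. Compute $\widehat\theta=\widehat\theta_\rho(u)$ and $Q=P_\Pi(\widehat\theta)$.
4. Output $\widehat y_\rho$, the value $-\sum_{j\ne i}Q_{ij}Y_j/Q_{ii}$ clipped to $[-\sqrt\rho,\sqrt\rho]$. Output $0$ if $Q_{ii}=0$.

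Step 4 uses the original responses, so the added noise affects only the penalties. For $\Pi=I$ and disjoint groups, the unclipped value is the group ridge prediction (1) with $\lambda_g=p_g(1+\widehat\theta_0)/(n\widehat\theta_g)$. Averaging $\widehat y_\rho$ over repeated randomizations cannot increase its regret.

## 3 Risk bounds on a fixed design

Define the *effective size* of group $g$, and an error level, by

$$
m_g=\frac N{\|H_g\|},\qquad \psi=\frac{d+1}N+\sum_{g=0}^K\theta_g\Big(\sqrt{\frac L{m_g}}+\frac L{m_g}\Big).\tag{5}
$$

For a group of independent standard Gaussian features, $m_g$ is of order $\min(p_g,N)$. Groups without signal enter $\psi$ only through $L$.

The first step is a bound on the score that does not involve the true covariance.

**Lemma 1.** *Let $W\succeq I$, $H\succeq0$ and $y\sim\mathcal N(0,W)$. Then $\zeta=-D\Phi_y(W)[H]$ has mean zero, and for all $s>0$,*

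$$
\mathbb P\big(\zeta>2\sqrt{s\|H\|\operatorname{Tr}H}+2s\|H\|\big)\le e^{-s}.
$$

Together with Proposition 1, it gives the key result of this section.

**Theorem 1 (Oracle inequality).** *Assume (A1–3) and condition on the design. Let $\rho\ge1$ and $\widetilde Y=Y+\sqrt{\rho-1}\,\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $Y$. Then $M=P_\Pi(\widehat\theta_\rho(\widetilde Y))-P(\theta)$ satisfies*

$$
\mathbb E\|MY\|^2+\mathbb E\|M\|_F^2\le C\rho N\psi .
$$

The theorem does not claim that $\widehat\theta$ is close to $\theta$, which need not be identifiable. To interpret it, note that the oracle estimate of $(f(x_i))_{i\le N}$ is $f^*=Y-\sigma^2P(\theta)Y$. If $\sigma$ is known, the non-randomized fit $\widehat f=Y-\sigma^2P_\Pi(\widehat\theta_1(Y))Y$ therefore has in-sample regret

$$
N^{-1}\,\mathbb E\|\widehat f-f^*\|^2\le C\psi .\tag{6}
$$

## 4 Optimality of CML-Ridge with many groups

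**Theorem 2 (Out-of-sample regret).** *Let the training and test points be i.i.d. from any distribution for which (A3) holds almost surely, and assume (A1–2). Put $v=1+\kappa b$. For every $\rho\ge1$,*

$$
\operatorname{Reg}(\widehat y_\rho)\le C\big\{\rho\,\mathbb E\psi+e^{-\rho/(4v)}\big\}.
$$

The choice $\rho=4v\log N$ gives regret at most $C\,\mathbb E\psi\,\log N$ without any knowledge of the effective sizes. If a lower bound on them is known, the logarithm can be reduced. Write $\Sigma_g=\mathbb E[x_{\mathcal G_g}x_{\mathcal G_g}^\top]$.

**Corollary 1.** *Assume (A1–2), with i.i.d. features and the kernels of possibly overlapping groups. Suppose that one of the following holds.*

*(a) All features lie in $[-1,1]$, and $\|\Sigma_g\|/p_g+\log(ep_g)/n\le1/m$ whenever $\alpha_g>0$.*

*(b) Each $x_{\mathcal G_g}$ is centered Gaussian with $\Sigma_g\preceq I$, and $m\le\min(n,p_1,\dots,p_K)$.*

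*Suppose $\delta=\sqrt{L/m}\le1$, and take $\Pi=I$ and $\rho=4(1+7\kappa)\log(e/\delta)$. Then, with $C$ depending only on $\kappa$,*

$$
\operatorname{Reg}(\widehat y_\rho)\le C\delta\log(e/\delta).
$$

In case (b), groups of size proportional to $n$ allow $K=e^{o(n)}$. Groups of size much larger than $\log n$ allow any polynomial $K$.

### 4.1 How large must the groups be?

Let $\mathcal R(n,K,m)=\inf_{\widehat y}\sup_{\theta\in\Theta}\operatorname{Reg}(\widehat y)$ be the minimax regret in model (2) when $x\sim\mathcal N(0,I)$ and there are $K$ disjoint groups of size $m$. The infimum runs over all predictors, whatever their computational cost.

**Theorem 3 (Threshold).** *There are absolute constants $c>0$ and $n_0$ such that the following holds. If $n\ge n_0$, $K\ge n^2$, $1\le m\le n$ and $\delta=\min\{1,\sqrt{\log K/m}\}$, then*

$$
c\,\delta\le\mathcal R(n,K,m)\le C\delta\log(e/\delta),
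$$

*with $C$ depending only on $\kappa$. In this range, $\mathcal R(n,K,m)\to0$ if and only if $m/\log K\to\infty$.*

The rate is that of convex aggregation, with the group size in place of the sample size. The sample size drops out because a larger sample also improves the oracle, which can then exploit weaker groups.

### 4.2 Arbitrary designs

Strong correlations inside groups can make the effective sizes small. Projecting out a few directions may repair this. We now show that if it does not, then no method matches the oracle in sample.

Fix a design with $b=1$ and start from $\Pi_0=I$. For $j=1,\dots,N$, let

$$
a_j=N^{-1}\max_{g\ge1}\|\Pi_{j-1}G_g\Pi_{j-1}\| .
$$

Let $g_j$ attain the maximum, let $v_j$ be a corresponding unit top eigenvector in the range of $\Pi_{j-1}$, and set $\Pi_j=\Pi_{j-1}-v_jv_j^\top$. The $a_j$ are nonincreasing. Let $d$ be the largest $j$ with $a_j\ge j/N$, or $0$ if there is none.

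**Theorem 4.** *Fix any design satisfying (A3) with $b=1$. Assume (A1), with $\sigma^2=1$ known and $\sum_g\alpha_g^2\le1$. Let $\mathcal R_X$ be the minimax value of $N^{-1}\mathbb E\|\widetilde f-f^*\|^2$ over all estimators $\widetilde f$. Let $\widehat f$ be the fit in (6) with $\Pi=\Pi_d$, $\kappa=1$ and $t_0=0$. Then, for absolute constants $c,C>0$,*

$$
c\,(d/N)^5\le\mathcal R_X\le\sup_\theta N^{-1}\mathbb E\|\widehat f-f^*\|^2\le C\sqrt{L(d+1)/N}.
$$

*In particular, the worst-case regret of $\widehat f$ is at most $C\sqrt L\,(\mathcal R_X^{1/10}+N^{-1/2})$.*

Suppose, for example, that $K$ is polynomial in $N$. If any estimator has regret $o(\log^{-5}N)$ uniformly in $\theta$, then the convex program has uniformly vanishing regret.

### 4.3 CML-Ridge regression and the Group Lasso

The Group Lasso replaces the penalty in (1) by $\lambda\sum_g\sqrt{p_g}\,\|w_{\mathcal G_g}\|$. It can miss the oracle risk even in the sparsest case.

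**Proposition 2.** *In model (2), let $x\sim\mathcal N(0,I)$, $p_g=4n$, $\sigma^2=\alpha_1^2=1$ and $\alpha_g=0$ for $g\ge2$. Let $K\to\infty$ with $n$. There is an absolute constant $c>0$ such that the Group Lasso has $\liminf_n\operatorname{Reg}\ge c$ for every data-driven choice of $\lambda>0$.*

In the same problem, Corollary 1(b) gives CML-Ridge vanishing regret whenever $\log K=o(n)$. The reason for the failure is simple. The oracle's residual is less correlated with the active group than with an average null group. The optimality conditions of the Group Lasso force the opposite ordering.

### 4.4 Proof of Theorem 2

After Step 1, the $N$ points are i.i.d. and independent of the position $i$. It therefore suffices to condition on the design and prove that the regret, averaged over $i$, is at most $C\{\rho\psi+e^{-\rho/(4v)}\}$.

Write $P=P(\theta)$, $\mu_i=\mathbb E[Y_i\mid Y_{-i}]$ and $e_i=Y_i-\mu_i$. Then $(PY)_i=P_{ii}e_i$. The residual $e_i$ is independent of $(Y_{-i},\xi)$ and has variance $\tau_i^2=1/P_{ii}\in[1,v]$. Let $F_i(s)$ be the output of Step 4 when $u_i=s$. The function $F_i$ is determined by $(Y_{-i},\xi_{-i})$.

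We first analyze the infeasible choice $u_i=\widetilde Y_i$, for which all positions share the same estimate. We then pass to the uniform draw by a change of measure.

*The infeasible predictor.* Let $\widehat\theta=\widehat\theta_\rho(\widetilde Y)$, $Q=P_\Pi(\widehat\theta)$ and $M=Q-P$. If $Q_{ii}>0$ and $\widehat\mu_i$ is the unclipped prediction, then $(QY)_i=Q_{ii}(Y_i-\widehat\mu_i)$. Hence

$$
Q_{ii}(\widehat\mu_i-\mu_i)=M_{ii}e_i-(MY)_i.\tag{7}
$$

The left side and $M_{ii}$ are measurable with respect to $\mathcal H_i=\sigma(Y_{-i},\xi_{-i},\widetilde Y_i)$. So is the event $A_i=\{|\mu_i|\le\sqrt\rho,\ |\widetilde Y_i|\le\sqrt\rho\}$. On $A_i$,

$$
|\mathbb E[e_i\mid\mathcal H_i]|=\frac{\tau_i^2\,|\widetilde Y_i-\mu_i|}{\tau_i^2+\rho-1}\le2v,
$$

and clipping does not increase the distance to $\mu_i$. Taking conditional expectations in (7) gives, on $A_i\cap\{Q_{ii}\ge1/(2v)\}$,

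$$
(F_i(\widetilde Y_i)-\mu_i)^2\le4v^2\big\{8v^2M_{ii}^2+2\,\mathbb E[(MY)_i^2\mid\mathcal H_i]\big\}.
$$

Few indices have $Q_{ii}<1/(2v)$. Indeed, $P(\widehat\theta)_{ii}\ge1/V(\widehat\theta)_{ii}\ge1/v$, and by (10) in Appendix B, $P(\widehat\theta)-Q$ is positive semidefinite with trace at most $d$. So there are at most $2vd$ such indices. Each has loss at most $4\rho$ on $A_i$. Theorem 1 now gives

$$
\sum_i\mathbb E\big[(F_i(\widetilde Y_i)-\mu_i)^2\,1_{A_i}\big]\le C\rho N\psi .\tag{8}
$$

*Change of measure.* Given $(Y_{-i},\xi_{-i})$, the variable $\widetilde Y_i$ is normal with mean $\mu_i$ and variance in $[\rho,v\rho]$. If $|\mu_i|\le\sqrt\rho$, its density on $[-\sqrt\rho,\sqrt\rho]$ is at least $e^{-2}(2\pi v\rho)^{-1/2}$. The uniform draw $u_i$ has density $(2\sqrt\rho)^{-1}$ there. Therefore

$$
\mathbb E\big[(F_i(u_i)-\mu_i)^2\,1\{|\mu_i|\le\sqrt\rho\}\big]\le C\,\mathbb E\big[(F_i(\widetilde Y_i)-\mu_i)^2\,1_{A_i}\big].
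$$

If $|\mu_i|>\sqrt\rho$, the loss is at most $4\mu_i^2$. Since $\mu_i$ is centered normal with variance at most $v$, Cauchy–Schwarz bounds this contribution by $Ce^{-\rho/(4v)}$. Averaging over $i$ and using (8) completes the proof. ∎

## 5 Discussion

With very many groups, the cost of learning the penalties is governed by the ratio of $\log K$ to the group size, and a convex program pays nearly the minimal cost. Since groups may overlap, the results also cover side-information that is not a partition. For example, a prior variance that increases with a numerical annotation is a nonnegative combination of at most $p$ nested group indicators, where $p$ is the number of features.

Several questions remain. Our proofs use Gaussian effects and known bounds on the variances. The out-of-sample guarantee is for the randomized and clipped predictor; for the plain plug-in fit we prove only the in-sample bound (6). We do not know whether the factor $\log(e/\delta)$ in Theorem 3 can be removed, and we do not claim that our rates are optimal for small $K$. Finally, the method has not been tested numerically.

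## References

- Aravkin, A., Burke, J. V., Chiuso, A. and Pillonetto, G. (2013). Convex vs nonconvex approaches for sparse estimation: GLasso, multiple kernel learning and hyperparameter GLasso. arXiv:1302.6434.
- Carlen, E. (2010). Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.
- Donoho, D. L., Johnstone, I. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* 59.
- Feng, J. and Simon, N. (2019). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.
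- Févotte, C. and Idier, J. (2011). Algorithms for nonnegative matrix factorization with the β-divergence. *Neural Comput.* 23.
- Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Ignatiadis, N. and Lolas, P. (2020). σ-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.
- Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.
- Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Ann. Statist.* 28.
- Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
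- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.
- Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.
- Tomioka, R. and Suzuki, T. (2010). Regularization strategies and empirical Bayesian learning for MKL. arXiv:1011.3090.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- van de Wiel, M. A., Lien, T. G., Verlaat, W., van Wieringen, W. N. and Wilting, S. M. (2016). Better prediction by use of co-data: adaptive group-regularized ridge regression. *Stat. Med.* 35.
- van Nee, M. M., Wessels, L. F. A. and van de Wiel, M. A. (2021). Flexible co-data learning for high-dimensional prediction. *Stat. Med.* 40.
- Wipf, D. and Nagarajan, S. (2007). A new view of automatic relevance determination. *NIPS*.
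- Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68.
- Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.
- Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. B* 79.

## A Proofs for Section 2

We use two standard facts (Carlen, 2010). The matrix logarithm is operator concave. If $h$ is convex on an interval, then $\operatorname{Tr}h(W)$ is convex on the symmetric matrices with spectrum in that interval.

*Proof of Proposition 1.* Let $h(x)=x-\log(1+x)+\frac14\log x$. For $x\ge1$, we have $h''(x)=(1+x)^{-2}-(2x)^{-2}\ge0$. Write

$$
\Phi_y(W)=\tfrac18y^\top W^{-1}y-\tfrac18\log\det W+\big\{\operatorname{Tr}h(W)-y^\top\log(I+W)y\big\}.
$$

We bound the first-order Taylor remainder of each part. The term in braces is convex, so its remainder is nonnegative.

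Put $S=W^{-1}$ and $S'=W'^{-1}$. The remainder of $y^\top W^{-1}y$ is

$$
y^\top(S'-2S+SW'S)y=(\Delta y)^\top W'(\Delta y)\ge\|\Delta y\|^2 .
$$

The remainder of $-\log\det W$ can be written as

$$
-\log\det S+\log\det S'+\operatorname{Tr}\{S'^{-1}(S-S')\}.
$$

This is also the remainder of $-\log\det$ expanded at $S'$ and evaluated at $S$. On $\{0\prec S\preceq I\}$, the second derivative of $-\log\det$ in direction $E$ is $\operatorname{Tr}(S^{-1}ES^{-1}E)\ge\|E\|_F^2$. So this remainder is at least $\|\Delta\|_F^2/2$. Adding the three bounds proves the inequality, which implies convexity. ∎

*Iteration count.* We use the representation

$$
\log(I+W)=\int_1^\infty\{r^{-1}I-(W+rI)^{-1}\}\,dr.\tag{9}
$$

It shows that, on $\{W\succeq I\}$, the second derivative of $\Phi_y$ in direction $E$ is at most $(N+\|y\|^2)\|E\|^2$. Two matrices that are feasible in (4) differ by at most $\kappa bN$ in norm. After $T$ steps, the Frank–Wolfe error is therefore at most $2(N+\|u\|^2)(\kappa bN)^2/(T+2)$ (Jaggi, 2013, Theorem 1).

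## B Proofs for Section 3

*Proof of Lemma 1.* Put $z=W^{-1/2}y$ and $T_r=W^{1/2}(W+rI)^{-1}$, and define

$$
\Gamma=\tfrac18T_0HT_0+\int_1^\infty T_rHT_r\,dr,\qquad
J=\tfrac18T_0^2+\int_1^\infty T_r^2\,dr=\tfrac18W^{-1}+I-(I+W)^{-1}.
$$

Differentiating (3) with the help of (9) gives $D\Phi_y(W)[H]=\operatorname{Tr}(JH)-z^\top\Gamma z$. Since $\operatorname{Tr}\Gamma=\operatorname{Tr}(JH)$, we obtain $\zeta=z^\top\Gamma z-\operatorname{Tr}\Gamma$, which has mean zero.

As $W\succeq I$, we have $J\preceq I$. Hence $0\preceq\Gamma\preceq\|H\|J\preceq\|H\|I$ and $\operatorname{Tr}\Gamma\le\operatorname{Tr}H$. It follows that $\|\Gamma\|_F^2\le\|H\|\operatorname{Tr}H$. The claim now follows from Lemma 1 of Laurent and Massart (2000), which states that for $\Gamma\succeq0$ and standard normal $z$,

$$
\mathbb P\big(z^\top\Gamma z-\operatorname{Tr}\Gamma>2\|\Gamma\|_F\sqrt s+2\|\Gamma\|s\big)\le e^{-s}.\qquad∎
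$$

*Proof of Theorem 1.* Write $\widehat\theta=\widehat\theta_\rho(\widetilde Y)$.

*Step 1: the basic inequality.* Let $W(t)=I+\rho^{-1}\sum_gt_gH_g$ and $y=B^\top\widetilde Y/\sqrt\rho$, so that $y\sim\mathcal N(0,W(\theta))$. Put $\Delta=W(\widehat\theta)^{-1}-W(\theta)^{-1}$ and $\zeta_g=-D\Phi_y(W(\theta))[H_g]$. By Proposition 1 and the near-optimality of $\widehat\theta$,

$$
\frac\rho{16}\big(\|\Delta y\|^2+\|\Delta\|_F^2\big)\le1+\sum_g(\widehat\theta_g-\theta_g)(\zeta_g-\nu_g)
\le1+\sum_g\theta_g(\nu_g-\zeta_g)+\kappa\sum_g(\zeta_g-\nu_g)_+ .
$$

The threshold in Lemma 1 equals $\nu_g$ at $s=L$. For $s\ge L\ge1$, its derivative in $s$ is at most $3\operatorname{Tr}H_g\le3bN$. Integrating the tail bound gives

$$
\mathbb E(\zeta_g-\nu_g)_+\le3bNe^{-L}=3b/(K+1).
$$

Also $\mathbb E\zeta_g=0$ and $\nu_g\le2N(\sqrt{bL/m_g}+L/m_g)$. Therefore

$$
\mathbb E\|\Delta y\|^2+\mathbb E\|\Delta\|_F^2\le CN\psi/\rho .
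$$

*Step 2: removing the added noise.* Put $R=\rho-1$, $A=B^\top V(\theta)B$ and $\widehat A=B^\top V(\widehat\theta)B$. Then $W(\theta)=(A+RI)/\rho$, and likewise for $\widehat\theta$. The resolvent identity gives

$$
\widehat A^{-1}-A^{-1}=\rho^{-1}(I+R\widehat A^{-1})\,\Delta\,(I+RA^{-1}).
$$

Both matrices in parentheses have norm at most $\rho$. In particular, $\|\widehat A^{-1}-A^{-1}\|_F\le\rho\|\Delta\|_F$.

Next, write

$$
(I+RA^{-1})B^\top Y=\sqrt\rho\,y+Z,\qquad Z=RA^{-1}B^\top Y-\sqrt R\,B^\top\xi .
$$

We have $\operatorname{Cov}(Z,\sqrt\rho\,y)=RA^{-1}A-RI=0$. So the centered Gaussian vector $Z$ is independent of $y$, and hence of $\Delta$, which is computed from $y$. Its covariance is $R^2A^{-1}+RI\preceq\rho^2I$. Thus

$$
\mathbb E\|(\widehat A^{-1}-A^{-1})B^\top Y\|^2\le\rho\,\mathbb E\|\Delta y\|^2+\rho^2\,\mathbb E\|\Delta\|_F^2 .
$$

With Step 1, this proves the theorem with $P_\Pi(\theta)$ in place of $P(\theta)$.

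*Step 3: removing the projection.* For any $t\in\Theta$, the matrix $V(t)^{1/2}P_\Pi(t)V(t)^{1/2}$ is an orthogonal projection of rank $N-d$. So there is an orthogonal projection $E_t$ of rank $d$ such that

$$
0\preceq P(t)-P_\Pi(t)=V(t)^{-1/2}E_tV(t)^{-1/2}\preceq I.\tag{10}
$$

This difference has trace and squared Frobenius norm at most $d$. Moreover,

$$
\mathbb E\|\{P(\theta)-P_\Pi(\theta)\}Y\|^2=\operatorname{Tr}\{P(\theta)-P_\Pi(\theta)\}\le d.
$$

Since $d\le N\psi$, the triangle inequality finishes the proof. ∎

## C Proofs for Section 4

We use the following bound repeatedly (Davidson and Szarek, 2001). For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, the largest singular value exceeds $\sqrt{n_1}+\sqrt{n_2}+s$ with probability at most $e^{-s^2/2}$. The smallest falls below $\sqrt{n_1}-\sqrt{n_2}-s$ with at most the same probability. We write $X_g$ for the columns of the design matrix $X$ in group $g$.

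### C.1 Corollary 1

(a) Here (A3) holds with $b=1$, and $m\le n$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) states that independent positive semidefinite $p_g\times p_g$ matrices $S_i$ of norm at most one satisfy

$$
\mathbb E\Big\|\sum_iS_i\Big\|\le(e-1)\Big\|\sum_i\mathbb ES_i\Big\|+\log p_g .
$$

Taking $S_i=x_{i,\mathcal G_g}x_{i,\mathcal G_g}^\top/p_g$ gives $\mathbb E[1/m_g]\le2/m$ whenever $\alpha_g>0$. Also $m_0=N$. By Jensen's inequality, $\mathbb E\psi\le C\delta$. Since $e^{-\rho/(4v)}\le\delta$, Theorem 2 gives the claim.

(b) Let $\mathcal E$ be the event that $k_g(x_i,x_i)\le7$ and $\|G_g\|\le16N/m$ for all $i$ and $g$. We have $\mathbb P(\chi^2_{p_g}>7p_g)\le e^{-2p_g}\le e^{-2m}$. The singular value bound with $s=2\sqrt m$ shows that

$$
\|G_g\|\le(\sqrt{N/m}+3)^2\le16N/m
$$

outside an event of probability $e^{-2m}$. As $NK\le e^L\le e^m$, we get $\mathbb P(\mathcal E^c)\le2e^{-m}$.

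On $\mathcal E$ we have $\psi\le C\delta$, and the conditional bound proved in Section 4.4 applies with $b=7$. On $\mathcal E^c$, the conditional regret at position $i$ is at most $2\rho+2V(\theta)_{ii}$, and $\mathbb EV(\theta)_{ii}^2\le C$. By Cauchy–Schwarz, this event contributes at most $C\rho e^{-m/2}\le C\rho\delta$. ∎

### C.2 Theorem 3

Here $\log K\le L\le3\log K$. If $L\le m$, the upper bound follows from Corollary 1(b). Otherwise $\delta\ge1/\sqrt3$, and the zero predictor has regret at most $\kappa$.

For the lower bound, set

$$
c_0=10^{-3},\qquad\beta=c_0\delta,\qquad a=\beta m/n,\qquad q=1/(2aK).
$$

Then $a\le\beta$ and $q\le K^{-1/2}/(2c_0)$, so $q\le1/2$ for large $n$. Take $\sigma^2=1$. Independently over $g$, let $\theta_g=a$ with probability $q$ and $\theta_g=0$ otherwise. An active coefficient then has variance $\beta/n$. The total $T=\sum_g\theta_g$ satisfies

$$
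\mathbb ET=\tfrac12,\qquad\operatorname{Var}T\le a/2,\qquad\mathbb E(T-\tfrac12)^4\le a^2 .
$$

Let $w_\theta=\mathbb E[w\mid X,Y,\theta]$ and $\bar w=\mathbb E[w\mid X,Y]$, where $(X,Y)$ is the training sample.

*Step 1: the oracle gains order $\beta$.* Let $\widetilde w_j=(\beta/n)(X^\top Y)_j$ on active coordinates, and $\widetilde w_j=0$ elsewhere. For active $j$,

$$
\mathbb E[w_j(X^\top Y)_j\mid\theta]=\beta,\qquad\mathbb E[(X^\top Y)_j^2\mid\theta]=n(1+T)+(n+1)\beta .
$$

Hence $\mathbb E\langle w_\theta,\widetilde w\rangle=\mathbb E\langle w,\widetilde w\rangle=\beta/2$ and $\mathbb E\|\widetilde w\|^2\le\beta\,\mathbb E[T(1+T+2\beta)]\le\beta$. By Cauchy–Schwarz, $\mathbb E\|w_\theta\|^2\ge\beta/4$.

*Step 2: without $\theta$ the gain is $o(\beta)$.* Fix $g$ and reveal all coefficients outside $\mathcal G_g$. By Jensen's inequality, this cannot decrease the second moment of the posterior mean of $w_{\mathcal G_g}$. The remaining observation is $X_gw_{\mathcal G_g}+\varepsilon$.

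The posterior mean is now $\eta w^+$, where $\eta$ is the posterior probability that $g$ is active and $w^+$ is the posterior mean given that it is. Write $\mathbb E_1$ for expectation given that $g$ is active. Then

$$
\mathbb E\|\eta w^+\|^2=q\,\mathbb E_1[\eta\|w^+\|^2]\le q\,(\mathbb E_1\eta)^{1/2}(\mathbb E_1\|w^+\|^4)^{1/2}.
$$

Under $\mathbb E_1$ and given $X_g$, the vector $w^+$ is centered Gaussian with covariance at most $(\beta/n)^2X_g^\top X_g$. So

$$
\mathbb E_1\|w^+\|^4\le3(\beta/n)^4\,\mathbb E\|X_g\|_F^4\le9\beta^2a^2 .
$$

Summing over $g$ gives $\mathbb E\|\bar w\|^2\le\frac32\beta(\mathbb E_1\eta)^{1/2}$.

Let $S=(\beta/n)X_gX_g^\top$, and let $\Lambda$ be the likelihood ratio of $\mathcal N(0,I+S)$ to $\mathcal N(0,I)$. Then $\eta\le2q\Lambda$. With probability at least $1-e^{-n/2}$ we have $\|S\|\le9\beta$. On that event, since $S$ has rank at most $m$,

$$
\mathbb E_1[\Lambda\mid X_g]=\det(I-S^2)^{-1/2}\le e^{81\beta^2m}\le K^{1/4}.
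$$

Thus $\mathbb E_1\eta\le K^{-1/4}/c_0+e^{-n/2}$, which tends to zero as $n\to\infty$. For large $n$, Steps 1 and 2 give

$$
\mathbb E\|w_\theta-\bar w\|^2=\mathbb E\|w_\theta\|^2-\mathbb E\|\bar w\|^2\ge\beta/5.\tag{11}
$$

*Step 3: restriction to $\Theta$.* Suppose $\widehat y$ has regret at most $\mathcal R$ on $\Theta$. Put $\widehat w=\mathbb E[x_{\rm test}\widehat y\mid X,Y]$. By Bessel's inequality, $\mathbb E[\|\widehat w-w_\theta\|^2\mid\theta]\le\mathcal R$ whenever $T\le1$. Let $\widehat w^\circ$ be the projection of $\widehat w$ onto the unit ball.

If $T\le1$, Jensen's inequality and the Gaussian Poincaré inequality give

$$
\mathbb E[(\|w_\theta\|-1)_+^2\mid\theta]\le\operatorname{Var}(\|w\|\mid\theta)\le\beta/n .
$$

Hence $\mathbb E[\|\widehat w^\circ-w_\theta\|^2\mid\theta]\le2\mathcal R+2\beta/n$. If $T>1$, the same conditional expectation is at most $2+2T\le64(T-\frac12)^4$. Since $\bar w$ is the best estimate of $w_\theta$, (11) implies

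$$
\beta/5\le2\mathcal R+2\beta/n+64a^2 .
$$

Finally $64a^2\le0.064\beta$, so $\mathcal R\ge\beta/20$ for large $n$. ∎

### C.3 Theorem 4

*Upper bound.* Suppose $L(d+1)\le N$. Then $1/m_g\le a_{d+1}<(d+1)/N$ for all $g\ge1$, and (6) gives the claim. Otherwise, $\|M\|\le1$ shows that the regret is at most $\mathbb E\|Y\|^2/N\le2$, which suffices.

*Lower bound.* Assume $d\ge1$. We adapt the proof of the van Trees inequality (Gill and Levit, 1995) to a target that depends on the data.

Put $\epsilon=d/N$, $\gamma=\epsilon/4$ and $E_j=G_{g_j}/N$ for $j\le d$. Then $\operatorname{Tr}E_j\le1$ and $v_j^\top E_jv_j=a_j\ge\epsilon$. Let $\omega_1,\dots,\omega_d$ be independent with density $2\sin^2(\pi\omega)$ on $[0,1]$, whose Fisher information is $4\pi^2$. Set

$$
V=I+\gamma\sum_{j\le d}\omega_jE_j,\qquad P=V^{-1}.
$$

This belongs to the model, because the total signal variance is at most $\gamma d/N\le1$. Estimating $f^*$ is equivalent to estimating $PY$. Let $s(Y)$ be any estimate of $PY$ with finite average risk.

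Let $S_j$ be the derivative in $\omega_j$ of the joint log-density of $(\omega,Y)$. The prior density vanishes at the endpoints, and $\partial P/\partial\omega_j=-\gamma PE_jP$. Integration by parts in $\omega_j$ gives

$$
\mathbb E\big[v_j^\top(PY-s(Y))\,(v_j^\top Y)\,S_j\big]=\gamma\,\mathbb E[v_j^\top PE_jPYY^\top v_j]=\gamma\,\mathbb E[v_j^\top PE_jv_j].\tag{12}
$$

Let $A=\sum_{j\le d}a_j\ge\epsilon d$. We have $\|E_jv_j\|^2\le a_j$ and $\operatorname{Tr}\{(I-P)^2\}\le\operatorname{Tr}(V-I)\le\gamma d\le A/4$. The $v_j$ are orthonormal, so Cauchy–Schwarz gives

$$
\sum_jv_j^\top PE_jv_j\ge A-\sqrt{A\operatorname{Tr}\{(I-P)^2\}}\ge\epsilon d/2 .
$$

The score $S_j$ is the sum of the prior score and $\frac\gamma2(Y^\top PE_jPY-\operatorname{Tr}PE_j)$. Given $\omega$, the second term has bounded fourth moment, because $\operatorname{Tr}PE_j\le1$. Using $V\preceq I+\gamma\sum_lE_l$, we obtain

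$$
\sum_j\mathbb E[(v_j^\top Y)^2S_j^2]\le C\sum_jv_j^\top\Big(I+\gamma\sum_lE_l\Big)v_j\le2Cd .
$$

Summing (12) over $j$ and applying Cauchy–Schwarz yields

$$
\mathbb E\|PY-s(Y)\|^2\ge\frac{(\gamma\epsilon d/2)^2}{2Cd}=c\,\epsilon^5N.\qquad∎
$$

### C.4 Proposition 2

Let $G_g=X_gX_g^\top/(4n)$ be the training Gram matrices. Put $\bar G=K^{-1}\sum_{g\ge1}G_g$ and $r^*=(I+G_1)^{-1}Y$. The oracle coefficient vector $w_\theta$ has first block $X_1^\top r^*/(4n)$. The regret of a linear predictor with coefficients $\widehat w$ is $\mathbb E\|\widehat w-w_\theta\|^2$.

By the singular value bounds, $\|\bar G-I\|\to0$ in probability, and the spectrum of $G_1$ lies in $[1/5,3]$ with probability tending to one. The spectral distribution of $G_1$ converges to a Marchenko–Pastur law $F$, which is nondegenerate and has mean one. Given $X$, we have $r^*\sim\mathcal N(0,(I+G_1)^{-1})$. Hence, in probability,

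$$
\|r^*\|^2/n\to s_0=\int\frac{dF(x)}{1+x},\qquad r^{*\top}G_1r^*/n\to1-s_0 .
$$

Strict convexity of $1/(1+x)$ gives $s_0>1/2$. Define $\varphi(u)=\|G_1^{1/2}u\|-\|\bar G^{1/2}u\|$. With probability tending to one, $\varphi$ is $3$-Lipschitz and $\varphi(r^*)\le-c_1\sqrt n$, for an absolute constant $c_1>0$.

Now let $\widehat w$ be a Group Lasso solution for any $\lambda>0$, with residual $r$. If its first block is nonzero, the optimality conditions say that this block is a positive multiple of $X_1^\top r$, and that $\|X_1^\top r\|\ge\|X_g^\top r\|$ for all $g$. So the block equals $X_1^\top u/(4n)$ for some $u$ with $\varphi(u)\ge0$. If the block is zero, the same holds with $u=0$.

It follows that $\|u-r^*\|\ge c_1\sqrt n/3$. Therefore

$$
\|\widehat w-w_\theta\|^2\ge\frac{(u-r^*)^\top G_1(u-r^*)}{4n}\ge\frac{c_1^2}{180},
$$

simultaneously for all $\lambda>0$, with probability tending to one. ∎
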